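\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The Most Powerful Weights for Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weighted runs test groups the observations above a threshold into connected runs and rejects if one run has too large a weight. The cluster tests used in imaging are of this form. The best weight and its power are determined. A signal at one of $m$ positions is detected essentially when a single run carries a likelihood ratio above $m$, and no other weight does better. This is proved with the exact limiting power for ordered data and for the triangular lattice, and finite sample bounds are given for every graph. For ordered data the detection boundary follows explicitly. In $d\ge2$ dimensions the efficiency of the best runs test, relative to the best of all tests, is an explicit multiple of the percolation probability. At the critical threshold in the plane, the best power is given by the distribution of the largest percolation cluster in the signal region.
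\end{abstract}

\end{frontmatter}

\section{Introduction}

Two things must be known about a test statistic before it can be trusted to validate a model: its distribution when the model is right, and the departures it will notice when the model is wrong. If the statistic contains a function that the user is free to choose, there is a third question. Which choice is best, and what remains undetected even then?

We answer this question for statistics built from runs. Let the observations $X_v$ be indexed by the $N\ge3$ sites of a graph with degrees at most $\Delta$, where $\Delta\ge2$. A path or a cycle describes ordered data, and a lattice describes an image. Under the hypothesis $\mathcal H$ the observations are independent and, after standardization, $X_v\sim\mathcal N(0,1)$. Fix a threshold $t$. A site is a \emph{success} if $X_v>t$ and a \emph{failure} otherwise. Under $\mathcal H$ a success has probability $p=\Phi(-t)$, where $\Phi$ is the normal distribution function. A \emph{weighted runs test} has three steps:
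\begin{enumerate}
\item Find the \emph{runs}, that is, the connected components $C$ of the set of successes.
\item Give each run a weight $w(C,X_C)$. Any measurable function of its sites and of the values $X_C=(X_v)_{v\in C}$ is allowed.
\item Reject $\mathcal H$ if $T=\max_C w(C,X_C)$ exceeds a critical value.
\end{enumerate}

The weight $|C|$ gives the longest run \cite{BK}. Beaujean and Caldwell \cite{BC} formulated the scheme for ordered data with a general weight. They derived the distribution of $T$ for $t=0$ and $w=\sum_{v\in C}X_v^2$, and studied its power by simulation. Their statistic has since been applied to axion searches \cite{BCR,MC}. In imaging the same scheme appears as cluster extent \cite{Friston} and cluster mass \cite{Bullmore,MO}. A run determines all runs at higher thresholds that lie inside it. Hence threshold-free cluster enhancement \cite{SN} and the upper level set scan \cite{PT}, taken over all levels above $t$, are weighted runs tests too.

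The closest earlier work on power is by Arias-Castro and Grimmett \cite{AG}; see also \cite{LW}. They used percolation theory to analyze two statistics, the largest cluster and the upper level set scan, against a raised cube of side $R$. They found the detection boundaries of both at subcritical thresholds. Under a scaling assumption they showed that near the critical threshold a height of $R^{-1/\nu+\eps}$ suffices, where $1/\nu=3/4$ in the plane. These results fall well short of the scan statistic, which is optimal \cite{ADH}. An analysis of particular statistics cannot tell whether the loss is caused by the weight or by the use of runs. We know of no earlier bound, beyond those valid for all tests, that covers every weight.

Our main result is a Neyman--Pearson theorem for runs. Let $\Lambda$ be the largest log likelihood ratio carried by a single run together with the failures that delimit it. For a signal at one of $m$ separated positions, the largest power of any weighted runs test of size $\alpha$ is
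\begin{equation}
\alpha+(1-\alpha)\,P\big(\Lambda>(1\pm\eps)\log m\big)+o(1),\label{eq:main}
\end{equation}
where the probability is computed with the signal present and the two signs give a lower and an upper bound. The bound is attained by using the log likelihood ratio as the weight. We prove \eqref{eq:main} for ordered data and for the triangular lattice, at every threshold and for every positive signal profile. The inequalities behind it hold on every graph.

Some ingredients are known. Likelihood ratios maximize the expected number of true rejections for a given expected number of false ones \cite{Sp}. Changes of measure restricted to one cluster are a standard tool in percolation \cite{AKN,DM}. The difficulty here is that we need the probability of a rejection, while the runs depend on the data, share their boundaries, and may pass through many of the candidate positions.

Section \ref{sec:opt} contains the general theorems. In sec.~\ref{sec:ex} we evaluate them for ordered data, for cubic lattices, for the critical threshold in the plane, and for arbitrary graphs. Section \ref{sec:disc} discusses consequences and limitations. The appendix relates the likelihood ratio of a run to its size and collects the percolation estimates.

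\section{Optimal weights\label{sec:opt}}

A \emph{signal} is a region $B$ with heights $a_v>0$, $v\in B$. Under $P_B$ the mean of $X_v$ is $a_v$ on $B$ and zero elsewhere. We write $P_0$ for the law under $\mathcal H$. Let $\partial C$ be the set of sites outside $C$ that have a neighbor in $C$. A run \emph{touches} $B$ if $C\cup\partial C$ meets $B$. Define
\begin{equation}
\ell_B(C)=\sum_{v\in(C\cup\partial C)\cap B}g_v(X_v),\qquad
g_v(x)=\begin{cases}a_vx-a_v^2/2,&x>t,\\[2pt] \log\dfrac{\Phi(t-a_v)}{\Phi(t)},&x\le t.\end{cases}
\end{equation}
All sites of $\partial C$ are failures, so $\ell_B(C)$ depends only on $(C,X_C)$ and is an admissible weight. A fixed connected set $C$ is a run exactly when its sites are successes and those of $\partial C$ are failures. By independence, for every $f\ge0$,
\begin{equation}
E_B\sum_{C}f(C,X_C)=E_0\sum_{C}f(C,X_C)\,e^{\ell_B(C)},\label{eq:com}
\end{equation}
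where the sums extend over all runs.

Call a run \emph{flagged} if its weight exceeds the critical value. Let $\mu$ be the expected number of flagged runs under $P_0$; it is at least the size of the test. Given signals $B_1,\dots,B_m$, we abbreviate $P_k=P_{B_k}$ and $\ell_k=\ell_{B_k}$. The \emph{power} of a test is $m^{-1}\sum_kP_k(\text{reject})$. For $0<\alpha<1$, let $\beta$ be the supremum of the power over all weighted runs tests of size at most $\alpha$. Put
\begin{equation}
\Lambda_k=\max_C\ell_k(C),\qquad \Pi(x)=\frac1m\sum_{k=1}^mP_k(\Lambda_k>x),
\end{equation}
with $\max\emptyset=-\infty$.

The \emph{likelihood ratio runs test} with cutoffs $x_k$ flags $C$ if $\ell_k(C)>x_k$ for some $k$. It rejects whenever some $\Lambda_k>x_k$, and \eqref{eq:com} gives
\begin{equation}
\mu\le\sum_{k=1}^m e^{-x_k}\,E_k\#\{C:\ell_k(C)>x_k\}.\label{eq:size}
\end{equation}
The regions may overlap in \eqref{eq:size}. For the rest of this section they are disjoint.

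To bound the power of an arbitrary weight we use \emph{explorations}. An exploration inspects distinct sites one at a time. It chooses the next site, or stops, on the basis of the earlier results. An inspection reveals $X_v$ if $v$ is a success, and only the fact of failure otherwise. The record of an exploration has log likelihood ratio $\sum g_v(X_v)$, summed over the inspected sites of $B$.

\begin{defn}
The \emph{rim} of a set $U$ consists of the sites of $U$ with a neighbor outside $U$. A \emph{frame} is a set of sites $\Gamma$ together with disjoint sets $U_k\supset B_k$ such that the rim of $U_k$ lies in $\Gamma\setminus B_k$. A run is \emph{outer} if it meets $\Gamma$ and \emph{inner} otherwise.

Inspect $\Gamma\cap U_k$, and then repeatedly all neighbors in $U_k$ of the successes found. Let $\ell_k^\Gamma$ be the log likelihood ratio of this record. Let $\Lambda_k^\Gamma$ be the maximum of $\ell_k^\Gamma$ and of $\ell_k(C)$ over the inner runs in $U_k$, and define $\Pi^\Gamma$ like $\Pi$ with $\Lambda_k^\Gamma$ in place of $\Lambda_k$. Let $\mu^\Gamma$ be the expected number of flagged inner runs under $P_0$.
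\end{defn}

\begin{thm}\label{thm:graph}
On any graph, every weighted runs test satisfies the following.

(a) For $0<\eta\le1$,
\begin{equation}
\mathrm{power}\le\Pi\Big(\log\frac{\eta^2m}{9\log N}\Big)+(1+\eta)\mu+\frac1N.
\end{equation}

(b) If the size is at most $\alpha$, then for every frame and every $\tau\ge1$,
\begin{equation}
\mathrm{power}\le\alpha+(1-\alpha)\Pi^\Gamma(\log\tau)+\sqrt{\frac\tau m}+\frac{\tau\mu^\Gamma}{m}.\label{eq:frame}
\end{equation}
\end{thm}

\begin{proof}
(a) Put $\tau=\eta^2m/(9\log N)$ and
\[
Y_k(C)=\tau^{-1}e^{\ell_k(C)}\ind\{\ell_k(C)\le\log\tau\}\in[0,1],\qquad Y(C)=\sum_kY_k(C).
\]
If the test rejects and $\Lambda_k\le\log\tau$, some flagged run has $\ell_k(C)\le\log\tau$. By \eqref{eq:com},
\begin{equation}
\mathrm{power}\le\Pi(\log\tau)+\frac\tau m\,E_0\sum_{C\ \mathrm{flagged}}Y(C).\label{eq:first}
\end{equation}
For $S\subset\{1,\dots,m\}$, apply \eqref{eq:com} with $f=1$ to the signal that raises all the regions $B_k$, $k\in S$, at once. There are at most $N$ runs, so $E_0\sum_C\prod_{k\in S}Y_k(C)\le N\tau^{-|S|}$. As in \cite{PS}, such product bounds suffice for a Chernoff estimate:
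\[
E_0\sum_C(1+\eta)^{Y(C)}\le E_0\sum_C\prod_k\big(1+\eta Y_k(C)\big)\le Ne^{\eta m/\tau}.
\]
The expected number of runs with $Y(C)>(1+\eta)m/\tau$ is therefore at most $Ne^{-\eta^2m/(3\tau)}=N^{-2}$. Since $Y\le m$, these runs contribute at most $\tau N^{-2}\le1/N$ to \eqref{eq:first}. The other flagged runs contribute at most $(1+\eta)\mu$.

(b) A path that starts in $U_k$ meets $\Gamma$ before it can leave $U_k$. Thus the successes found by the exploration of $U_k$ are exactly the sites of $U_k$ that belong to outer runs. An inner run that meets $U_k$ lies in $U_k$ together with its boundary. So the event $G_k=\{\Lambda_k^\Gamma\le\log\tau\}$ depends only on the observations in $U_k$.

Let $\mathcal F_k$ be generated by the record of that exploration and by all observations outside $U_k$. On $\mathcal F_k$ the density of $P_k$ with respect to $P_0$ is $e^{\ell_k^\Gamma}$. Set
\[
W_k=e^{\ell_k^\Gamma}P_k(G_k\mid\mathcal F_k).
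\]
This is a function of the record in $U_k$ alone. Hence the $W_k$ are independent under $P_0$, with $0\le W_k\le\tau$ and $E_0W_k=P_k(G_k)$. Their average $\overline W$ has mean $1-\Pi^\Gamma(\log\tau)$ and variance at most $\tau/m$.

Let $H_k$ be the event that no run is flagged, except possibly inner runs in $U_k$. It belongs to $\mathcal F_k$ and contains the event of acceptance. Therefore
\begin{align*}
\frac1m\sum_kP_k(H_k\cap G_k)&=\frac1m\sum_kE_0[W_k;H_k]\ge E_0[\overline W;\text{accept}]\\
&\ge(1-\alpha)\big(1-\Pi^\Gamma(\log\tau)\big)-\sqrt{\tau/m}.
\end{align*}
On $H_k\cap G_k$ the test accepts unless an inner run in $U_k$ with $\ell_k(C)\le\log\tau$ is flagged. By \eqref{eq:com}, the $P_k$-probabilities of these exceptions add up to at most $\tau\mu^\Gamma$.
\end{proof}

It remains to compare $\mu$ with the size. The two could be far apart if flagged runs came in large groups. Call a weight \emph{monotone} if it does not decrease when a run is enlarged by further successes. The length, the $\chi^2$ weight of \cite{BC} and the mass $\sum_{v\in C}(X_v-t)$ are monotone. We call a graph \emph{planar} if it can be drawn without crossings in the plane or, to allow periodic boundaries, on the torus. Put $D=3\Delta^2$.

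\begin{prop}\label{prop:clump}
Suppose that, under some product measure, a flagged run exists with probability at most $q<1$. The expected number of flagged runs is at most $q/(1-q)$ if the weight is monotone. It is at most $Dq/(1-q)$ for any weight if the graph is planar.
\end{prop}

\begin{proof}
For a monotone weight, the values on a flagged run force a rejection whatever the other values are. By Fact~\ref{fact:bkr} in the appendix, there are $i$ or more flagged runs with probability at most $q^i$. Sum over $i\ge1$.

For a general weight, the values on $C\cup\partial C$ force a rejection. It suffices to show that any $j$ runs include at least $j/D$ with pairwise disjoint boundaries. Join two of the runs if they share a boundary site. Each failure joins at most $\binom\Delta2$ pairs; number them. For fixed $i$, the $i$-th pairs of all failures form a minor of the original graph, obtained by contracting each run to a point. By Euler's formula there are at most $3j$ distinct such pairs. The graph of all joins thus has average degree at most $3\Delta(\Delta-1)\le D-1$. By Tur\'an's theorem it has an independent set of size at least $j/D$.
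\end{proof}

\begin{thm}\label{thm:planar}
Let the graph be planar.

(a) For $0<\eps<1$,
\begin{equation}
(1-\eps)\,\Pi\Big(\log\frac{Dm}{\eps\alpha}\Big)\le\beta\le\Pi\Big(\log\frac m{9\log N}\Big)+\frac{2D\alpha}{1-\alpha}+\frac1N.
\end{equation}
The lower bound is attained by a likelihood ratio runs test.

(b) Fix $\alpha,t,\Delta$, and let $m\to\infty$ with $\max_k|B_k|=o(N)$. Suppose there are disjoint sets $U_k\supset B_k$ whose rims avoid $B_k$, such that with $P_k$-probability tending to one, uniformly in $k$, at most one run both touches $B_k$ and meets a rim. Then for every $0<\eps<1$,
\begin{equation}
\Pi\big((1+\eps)\log m\big)-o(1)\le\frac{\beta-\alpha}{1-\alpha}\le\Pi\big((1-\eps)\log m\big)+o(1).\label{eq:envelope}
\end{equation}
\end{thm}

\begin{proof}
(a) The upper bound follows from Theorem~\ref{thm:graph}(a) with $\eta=1$ and Proposition~\ref{prop:clump}. For the lower bound put $x=\log(Dm/(\eps\alpha))>0$. The variable $\Lambda_k$ has no positive atoms, because $\ell_k(C)\le0$ for a run disjoint from $B_k$. So we can choose $x_k\ge x$ with
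\[
P_k(\Lambda_k>x_k)=\min\{P_k(\Lambda_k>x),\,1-\eps\}.
\]
Proposition~\ref{prop:clump}, applied under $P_k$, gives $E_k\#\{C:\ell_k(C)>x_k\}\le D/\eps$. By \eqref{eq:size} the test with these cutoffs has $\mu\le\alpha$. Its power is at least $(1-\eps)\Pi(x)$.

(b) Let $\Gamma$ be the union of the rims. On the event in the hypothesis, $\ell_k^\Gamma$ is zero or equals $\ell_k(C)$ for one run, so $\Lambda_k^\Gamma\le\max(\Lambda_k,0)$. Also $\mu^\Gamma\le D\alpha/(1-\alpha)$. The upper bound follows from \eqref{eq:frame} with $\tau=m^{1-\eps}$.

For the lower bound, apply (a) with both $\eps$ and $\alpha$ replaced by $1/\log m$. This gives a test of size $o(1)$ and power at least $\Pi((1+\eps)\log m)-o(1)$. To use up the remaining size, also flag every run containing a value in $(t,t+h]$. Choose $h$ so that such a value occurs with probability $\alpha-1/\log m$ under $P_0$. Under $P_k$, condition on the set of successes and on the values in $B_k$; this determines $\Lambda_k$. There are $(p+o_P(1))N$ successes outside $B_k$. One of them has a value in $(t,t+h]$ with conditional probability $\alpha+o_P(1)$, which proves the claim.
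\end{proof}

The hypothesis of (b) holds at every threshold on the line and on the triangular lattice, if each $B_k$ lies in a box and $U_k$ is a concentric box that is larger by a diverging factor. On the line there is then, with probability tending to one, a failure between $B_k$ and each end of $U_k$. On the triangular lattice, Fact~\ref{fact:tri} provides a circuit around $B_k$, made of successes if $p\ge1/2$ and of failures otherwise. This establishes \eqref{eq:main}.

\section{Examples\label{sec:ex}}

We now take a constant height $a_v=A$, and keep $\alpha$ and $t$ fixed. In the first three examples the sites form the torus $(\mathbb Z/n\mathbb Z)^d$, so that $N=n^d$, and $n\to\infty$. The signals are \emph{all} translates of a cube $B$ of side $R=\lfloor n^\gamma\rfloor$, where $0<\gamma<1$. Put
\begin{equation}
L=(1-\gamma)\log N,\qquad A_0^2=2L/|B|.
\end{equation}
The height $A_0$ is the detection boundary when all tests are allowed \cite{ADH,AG}.

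To bound $\beta$ from above, we select $m=e^{L+o(L)}$ translates with disjoint surrounding boxes $U_k$ and apply sec.~\ref{sec:opt}. Averaging over all shifts of this family gives the same bound for the average over all translates. Our lower bounds hold for each translate.

\subsection{Ordered data}

\begin{thm}\label{thm:line}
Let $d=1$, and let $u>0$ be the solution of
\begin{equation}
\gamma u^2/2+\log\Phi(u-t)=0.\label{eq:u}
\end{equation}
For fixed $A<(1-\gamma)u$ we have $\beta\to\alpha$. For fixed $A>(1-\gamma)u$ we have $\beta\to1$, and this is attained by the weight $\sum_{v\in C}(X_v-A/2)$.
\end{thm}

\begin{proof}
We first recall a classical estimate, cf.~\cite{KD}. Consider $R$ independent copies of $X$ and the weight $\sum h(X_v)$. Suppose that $F(\lambda)=E[e^{\lambda h(X)};X>t]$ equals one at $\lambda=\zeta>0$ and is finite near $\zeta$. Then the largest weight, over runs or over all stretches of consecutive successes, is
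\begin{equation}
\big(1/\zeta+o_P(1)\big)\log R.\label{eq:er}
\end{equation}
Indeed, for $0<\lambda<\zeta$ convexity gives $F(\lambda)<1$, and a stretch of weight above $y$ exists with probability at most $Re^{-\lambda y}\sum_jF(\lambda)^j$. Conversely, tilt the law of $X$ by $e^{\zeta h}\ind\{X>t\}$, under which $h$ has mean $b=F'(\zeta)>0$. By the law of large numbers, $j$ given sites form a run of weight between $(1-\eps)jb$ and $(1+\eps)jb$ with probability at least $ce^{-(1+\eps)\zeta jb}$ for large $j$. Take the largest $j$ with $(1+\eps)\zeta jb\le(1-\eps)\log R$. With probability tending to one, such a run occurs in one of $\lfloor R/(j+2)\rfloor$ disjoint blocks. This proves \eqref{eq:er}.

Now let $h(x)=Ax-A^2/2$. For $X\sim\mathcal N(A,1)$,
\[
F(\lambda)=e^{\lambda(1+\lambda)A^2/2}\,\Phi\big((1+\lambda)A-t\big),
\]
which increases on $\lambda\ge0$. Let $\zeta$ solve $F(\zeta)=1$. Evaluating $F$ at $\gamma/(1-\gamma)$ shows that $\gamma/\zeta-(1-\gamma)$ has the sign of $A-(1-\gamma)u$.

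Failures contribute negatively to $\ell_B$, so \eqref{eq:er} gives $\Lambda_k\le(\gamma/\zeta+o_P(1))\log N$. If $\gamma/\zeta<1-\gamma$, then \eqref{eq:envelope} yields $\beta\to\alpha$.

Under $P_0$ the function $F(\lambda)$ is replaced by $F(\lambda-1)$, so the largest weight is $(1/(1+\zeta)+o_P(1))\log N$. Under $P_B$ it is at least $(\gamma/\zeta-o_P(1))\log N$. Finally, $\gamma/\zeta>1-\gamma$ is equivalent to $\gamma/\zeta>1/(1+\zeta)$.
\end{proof}

Eq.~\eqref{eq:er} also locates the boundary for other additive weights. It is where $\zeta$ under the signal equals $\gamma$ times $\zeta$ under $\mathcal H$. At $t=0$ the value under $\mathcal H$ is $\log2$ for the longest run and $3/8$ for the $\chi^2$ weight. In particular the critical values in \cite{BC} grow like $\frac83\log N$. Table~\ref{tab} compares the three boundaries.

\begin{table}
\begin{center}
\begin{tabular}{l|ccc}
\hline
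$\gamma$ & $1/4$ & $1/2$ & $3/4$\\
\hline
longest run & 0.998 & 0.545 & 0.239\\
$\chi^2$ weight & 0.855 & 0.495 & 0.234\\
best possible weight & 0.817 & 0.451 & 0.200\\
\hline
\end{tabular}
\end{center}
\caption{Limiting smallest detectable height of a signal covering $N^\gamma$ of $N$ ordered observations, for $t=0$. The first row solves $\Phi(A)=2^{-\gamma}$. The second solves $e^{3\gamma A^2/(8\sigma^2)}\Phi(A/\sigma)=\sigma$ with $\sigma^2=1-3\gamma/4$. The third is $(1-\gamma)u$ with $u$ from \eqref{eq:u}.\label{tab}}
\end{table}

\subsection{Cubic lattices}

For faint signals, the likelihood ratio of a run is governed by its size. Let $\varphi=\Phi'$ and define
\begin{equation}
M_B=\max_C|C\cap B|,\qquad \kappa=\frac1p\Big(p+t\varphi(t)+\frac{\varphi(t)^2}{1-p}\Big),
\end{equation}
with $M_B=0$ if there is no run. Here $\kappa p$ is the Fisher information in one inspection. The appendix makes precise that $\ell_B(C)$ is close to $\kappa A^2|C\cap B|/2$.

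Give the torus its nearest neighbor edges. Let $p_c$ be the critical probability of site percolation on $\mathbb Z^d$, and $\theta(p)$ the probability that the origin lies in an infinite cluster.

\begin{thm}\label{thm:zd}
Let $d\ge2$. In (a) and (b), let $A^2=aA_0^2$ with $a>0$ fixed.

(a) If $a\kappa\theta(p)<1$, then $\beta\to\alpha$.

(b) If $p>p_c$ and $a\kappa\theta(p)>1$, then $\beta\to1$.

(c) If $p<p_c$, there is a constant $A_1>0$ such that $\beta\to\alpha$ whenever $A\le A_1$.
\end{thm}

Thus, in terms of squared heights, the best weighted runs test has efficiency $\kappa\theta(p)$.

\begin{proof}
Planarity is not available, so we count flagged runs differently. The event that $v$ lies in a flagged run of diameter at most $K$, in the maximum norm, depends on the sites within distance $K+1$ of $v$. Greedy coloring divides the torus into $(4K+5)^d$ classes within which these events are independent. In each class their probabilities sum to at most $-\log(1-\alpha)$. Hence
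\begin{equation}
E_0\#\{\text{flagged runs of diameter}\le K\}\le(4K+5)^d\log\frac1{1-\alpha}.\label{eq:short}
\end{equation}

(a) Let $U_k$ be $B_k$ enlarged by one layer. Let $\Gamma$ consist of all sites outside the $B_k$ and all sites with a coordinate in $\{0,K,2K,\dots\}$, where $K=\lfloor\log N\rfloor$. Inner runs have diameter at most $K$, so $\mu^\Gamma=N^{o(1)}$ by \eqref{eq:short}. They all satisfy $\ell_k(C)\le AK^d\max_v|X_v|=o_P(1)$.

Let $j$ be the number of sites of $B_k$ in outer runs, and fix an integer $i$. Such a site is within graph distance $i$ of $\Gamma$, or else its run has at least $i$ sites. There are $o(|B|)$ sites of the first kind. The second property is local, and $A\to0$. By Chebyshev's inequality its frequency in $B_k$ tends to the probability that the cluster of the origin at parameter $p$ has at least $i$ sites. Letting $i\to\infty$ gives $j\le(\theta(p)+o_P(1))|B|$.

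Apply Proposition~\ref{prop:mart} with a small $\lambda$ and $y=\lambda^2\log N$. With probability tending to one, $\ell_k^\Gamma\le(a\kappa\theta(p)+O(\lambda))L$. So $\Pi^\Gamma((1-\eps)L)\to0$ for some $\eps>0$, and \eqref{eq:frame} with $\tau=e^{(1-\eps)L}$ gives $\beta\to\alpha$.

(b) Condition \eqref{eq:Q} holds, because $Q_B\le|B|^2$ and $A^{-2}\log N$ is of order $|B|$. The cube $B'$ in Proposition~\ref{prop:slide} has $|B'|\sim|B|$. By Fact~\ref{fact:zd} and monotonicity, $M_{B'}\ge(\theta(p)-o_P(1))|B|$ under $P_B$. That proposition, with $1+\eps<a\kappa\theta(p)$, gives $\beta\to1$.

(c) For small $A_1$ the success probability on $B$ stays below a fixed subcritical value. By Fact~\ref{fact:zd} there is a constant $K$ such that, under $P_0$ and under each $P_k$, all runs have at most $K\log N$ sites with probability at least $1-N^{-2}$. With \eqref{eq:short} this gives $\mu=N^{o(1)}$.

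Let $U_k$ be the concentric cube of side $3R$, and $\Gamma$ the union of the rims. With probability tending to one no outer run touches $B_k$, so $\ell_k^\Gamma=0$. Apply Proposition~\ref{prop:mart} to the run of each site, with $\lambda=12/(1-\gamma)$ and $y=3\log N$. With probability tending to one,
\[
\Lambda_k\le(\lambda+\tfrac12)\kappa A_1^2K\log N+L/4,
\]
which is at most $L/2$ for small $A_1$. Use \eqref{eq:frame} with $\tau=e^{L/2}$.
\end{proof}

\subsection{The critical threshold in the plane}

In \cite{BC} a success is an observation above its expectation, so $t=0$ and $p=1/2$. For hexagonal pixels this is exactly the critical probability. Accordingly, let $d=2$ and add parallel diagonals, one in each square, to obtain the triangular lattice. At $t=0$ we have $\kappa=1+2/\pi$.

Let $\overline M_B$ be the typical value of $M_B$, defined as the smallest integer $j$ with $P_0(M_B\ge j)\le1/2$. By Proposition~\ref{prop:crit}, $\overline M_B=R^{91/48+o(1)}$.

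\begin{thm}\label{thm:crit}
On the triangular lattice let $t=0$ and $A\le R^{-91/96+o(1)}$. Put
\[
x=\frac{2L}{(1+2/\pi)A^2}.
\]
Then for every $\eps>0$,
\begin{equation}
P_0\big(M_B>(1+\eps)x\big)-o(1)\le\frac{\beta-\alpha}{1-\alpha}\le P_0\big(M_B>(1-\eps)x\big)+o(1).
\end{equation}
In particular, $\beta\to\alpha$ if $A^2\overline M_B/\log N\to0$, and $\beta\to1$ if this ratio diverges.
\end{thm}

\begin{proof}
We have $x\ge R^{91/48-o(1)}$. Proposition~\ref{prop:crit}(a) gives $Q_B\le R^{91/24+o(1)}$, so \eqref{eq:Q} holds.

For the upper bound, apply \eqref{eq:envelope} with boxes $U_k$ of side about $R\log N$. By Proposition~\ref{prop:unif}, and then Proposition~\ref{prop:crit}(b) with Markov's inequality,
\begin{align*}
\Pi\big((1-\eps)\log m\big)&\le P_B\big(M_B>(1-2\eps)x\big)+o(1)\\
&\le P_0\big(M_B>(1-3\eps)x\big)+o(1).
\end{align*}
The last step uses $173/96<91/48$.

For the lower bound take $B'$ from Proposition~\ref{prop:slide}. By Proposition~\ref{prop:crit}(a),
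\[
E_BM_{B\setminus B'}^2\le|B\setminus B'|\,R^{43/24+o(1)}\le N^{-\eta}R^{91/24+o(1)}=o(x^2).
\]
Hence $M_{B'}\ge M_B-o_P(x)$. Moreover $M_B$ is stochastically larger under $P_B$ than under $P_0$. Proposition~\ref{prop:slide} now gives the lower bound, since $\eps$ is arbitrary. The last statement follows from \eqref{eq:tight}.
\end{proof}

\subsection{Arbitrary graphs}

On any graph, $\overline M_B$ plays the part that $|B|$ plays for the scan statistic. The detectable height is $\overline M_B^{\,-1/2}$, up to a factor of order $\sqrt{\log N}$.

\begin{thm}\label{thm:any}
Fix $\Delta$, $t$ and $\delta>0$. Let $N\to\infty$ along any sequence of graphs, with $m\ge N^\delta$ disjoint regions of height $A$.

(a) There is $c=c(\Delta,t,\delta)>0$ such that, if $A^2\overline M_{B_k}\le c$ for all $k$, every weighted runs test has power at most $(1+o(1))\mu+o(1)$. For a monotone weight and size at most $\alpha$, the power is at most $\alpha/(1-\alpha)+o(1)$.

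(b) If $A\to0$ and $A^2\min_k\overline M_{B_k}/\log N\to\infty$, then $\beta\to1$.
\end{thm}

\begin{proof}
Throughout we apply Proposition~\ref{prop:mart} with $y=3\log N$ to the run of each site. Write $B=B_k$.

(a) Put $i=\lceil12\log N\rceil$ and $J=i\Delta\overline M_B$. Stop the exploration of the run of $v$ when $J$ successes in $B$ have been found. With $\lambda=1$, its likelihood ratio is at most $N^3e^{2\kappa A^2J}$, except with $P_B$-probability $2N^{-3}$. By a change of measure and \eqref{eq:tight}, the $P_B$-probability of finding $J$ successes is at most
\[
2N^{-3}+N^3e^{2\kappa c\Delta i}\,2^{-i}\le3N^{-3}
\]
for small $c$. So $M_B<J$ with probability tending to one. With $\lambda=12/\delta$ we then obtain
\[
\Lambda_k\le(\lambda+\tfrac12)\kappa c\Delta i+\tfrac\delta4\log N\le\tfrac\delta2\log N
\]
with probability tending to one, for small $c$. Since $A^2\le c$, a small $c$ also makes Proposition~\ref{prop:mart} applicable. Now use Theorem~\ref{thm:graph}(a) with $\eta=1/\log N$, and Proposition~\ref{prop:clump}.

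(b) Put $J=\lceil64\log N/(\kappa A^2)\rceil$. By \eqref{eq:tight} and monotonicity, $P_B(M_B\ge J)\to1$. With $\lambda=1/4$ we get $\Lambda_k\ge\kappa A^2J/4-12\log N\ge4\log N$ with probability tending to one. By \eqref{eq:size}, the cutoffs $x_k=3\log N$ give $\mu\le mN^{-2}\to0$.
\end{proof}

\section{Discussion\label{sec:disc}}

The weight of a run should be its log likelihood ratio. Inside a flat signal this is linear in the sum of the values, the number of sites and the number of boundary sites. For ordered data the boundary term is irrelevant to first order. Table~\ref{tab} shows that the $\chi^2$ weight improves on the longest run, and that the linear weight improves on both.

What is lost after that cannot be recovered by any weight. A runs test has to base its decision on one run, so it can use only as much of the signal as one run covers. At the high thresholds common in imaging, a signal must have a height of order one even if it covers $N^\gamma$ sites. At the critical threshold in the plane, about $R^{91/48}$ of its $R^2$ sites can be used. A positive efficiency requires the successes to percolate. These limits apply equally to procedures that combine all thresholds above $t$.

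Theorem~\ref{thm:graph} and Proposition~\ref{prop:clump} use only independence and the existence of likelihood ratios. Their proofs therefore carry over to Poisson or binomial data, with $g_v$ the log likelihood ratio of one inspection. Correlated noise and fitted backgrounds are not covered. Nor have we proved \eqref{eq:envelope} on every graph. For a nonplanar graph and a weight that is not monotone, Theorem~\ref{thm:any}(a) is in terms of the expected number of false runs. Whether this number can always be replaced by the size remains open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix}

\subsection*{Percolation and the Evidence in a Run}

We begin with the published results that we use.

\begin{fact}[\cite{Reimer}; {\cite[Theorem 6]{AGH}}]\label{fact:bkr}
Under a product measure on $\mathbb R^N$, let $E$ be a Borel event. The probability that there are $i$ disjoint sets of coordinates, the values on each of which force $E$, is at most $P(E)^i$.
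\end{fact}

\begin{fact}[\cite{Grimmett,PP}]\label{fact:zd}
Consider site percolation on $\mathbb Z^d$, $d\ge2$. For $p<p_c$, the size of the cluster of the origin has an exponentially decaying tail. For $p>p_c$, the largest cluster in a cube of side $R$ has $(\theta(p)+o_P(1))R^d$ sites.
\end{fact}

\begin{fact}[\cite{Kesten,LSW,SW,Nolin}]\label{fact:tri}
Consider site percolation on the triangular lattice at $p=1/2$.
\begin{enumerate}
\item The annulus between concentric boxes of sides $r$ and $3r$ contains a circuit of successes around the inner box with probability bounded away from zero. The same holds for failures.
\item A site is joined to distance $r$ by successes with probability $r^{-5/48+o(1)}$. Four arms of alternating type lead from its neighbors to distance $r$ with probability $r^{-5/4+o(1)}$.
\item There is a length $\xi(q)=(q-\frac12)^{-4/3+o(1)}$, as $q\downarrow\frac12$, such that for $r\le\xi(q)$ these two probabilities change by at most a constant factor under any product measure with success probabilities in $[1-q,q]$.
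\end{enumerate}
\end{fact}

The next statement is a site version of a result of Hutchcroft \cite{Hutch}, and the proof follows his idea.

\begin{prop}\label{prop:tight}
On any graph, for positive integers $i$ and $j$,
\begin{equation}
P_0(M_B\ge i\Delta\overline M_B)\le2^{-i},\qquad P_0(M_B\ge j)\ge2^{-1/i}\ \text{ if }\ i\Delta j<\overline M_B.\label{eq:tight}
\end{equation}
\end{prop}

\begin{proof}
Take a rooted spanning tree of a run with at least $i\Delta j$ sites in $B$. Choose a lowest vertex whose subtree contains at least $j$ sites of $B$. This subtree contains at most $1+\Delta(j-1)\le\Delta j$ of them. Remove it and repeat. We obtain $i$ disjoint connected sets of successes, each of which forces $M_B\ge j$. Fact~\ref{fact:bkr} gives $P_0(M_B\ge i\Delta j)\le P_0(M_B\ge j)^i$, and both claims follow.
\end{proof}

In the next two propositions the observations are independent, with law $\mathcal N(A,1)$ on $B$ and arbitrary laws elsewhere.

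\begin{prop}\label{prop:mart}
Fix $\lambda>0$ and let $A$ be sufficiently small, depending only on $\lambda$ and $t$. During an exploration, let $\ell$ be the current sum of $g_v(X_v)$ over the inspected sites of $B$, and $j$ the current number of successes among them. For $y>0$, with probability at least $1-2e^{-y}$, at all times
\begin{equation}
\big|\ell-\tfrac12\kappa A^2j\big|\le\lambda\kappa A^2j+y/\lambda.\label{eq:mart}
\end{equation}
The same holds conditionally for the increments after a stopping time.
\end{prop}

\begin{proof}
Write $g=g_v$. Its derivative in $A$ at zero is $x$ for $x>t$ and $-\varphi(t)/(1-p)$ otherwise. Under $\mathcal N(0,1)$ this derivative has variance $\kappa p$. Expanding to second order and using $E_0e^{g(X)}=1$, we find for $X\sim\mathcal N(A,1)$ and fixed real $z,b$ that
\[
E\exp\big(zg(X)-bA^2\ind\{X>t\}\big)=1+p\big[\tfrac12z(1+z)\kappa-b\big]A^2+O(A^3).
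\]
For $z=\pm\lambda$ and $b=z\kappa/2+\lambda^2\kappa$, the bracket equals $-\lambda^2\kappa/2<0$. For small $A$, both processes
\[
\exp\big(\pm\lambda(\ell-\tfrac12\kappa A^2j)-\lambda^2\kappa A^2j\big)
\]
are therefore supermartingales starting at one. Each ever exceeds $e^y$ with probability at most $e^{-y}$.
\end{proof}

A union bound over all runs in \eqref{eq:mart} would lose the constant. To keep it we use that few runs are large. Write $u\leftrightarrow v$ if $u$ and $v$ lie in the same run, and consider the condition
\begin{equation}
A\to0,\qquad Q_B\equiv E\sum_C|C\cap B|^2=\sum_{u,v\in B}P(u\leftrightarrow v)\le\Big(\frac{\log N}{A^2}\Big)^2N^{o(1)}.\label{eq:Q}
\end{equation}

\begin{prop}\label{prop:unif}
Assume \eqref{eq:Q} and fix $\eps>0$. With probability tending to one, all runs satisfy
\begin{equation}
\big|\ell_B(C)-\tfrac12\kappa A^2|C\cap B|\big|\le\eps A^2|C\cap B|+\eps\log N.\label{eq:unif}
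\end{equation}
Moreover $E\#\{C:\ell_B(C)>\eps\log N\}\le N^{o(1)}$.
\end{prop}

\begin{proof}
Take $\delta$ small compared with $\eps$, and put $J=\lceil\delta^2A^{-2}\log N\rceil$. Explore the run of each site in two stages. The first stage ends when $J$ successes in $B$ have been found or the run and its boundary are exhausted.

For the first stage use \eqref{eq:mart} with $\lambda=1/\delta$ and $y=3\log N$. The deviation is at most $(2\kappa+3)\delta\log N$, except with probability $2N^{-3}$ per starting site. For the second stage use $\lambda=\delta$ and $y=\delta^2\log N$. The further deviation is at most $\delta\kappa A^2|C\cap B|+\delta\log N$, except with conditional probability $2N^{-\delta^2}$.

Suppose no first stage is exceptional and some run violates \eqref{eq:unif}. Then it has at least $J$ sites in $B$, and the second stage is exceptional from each of them. The expected number of starting sites in $B$ that reach the second stage is at most $Q_B/J$. By Markov's inequality, a violation has probability at most
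\[
2N^{-2}+2N^{-\delta^2}Q_B/J^2\to0.
\]
Finally, a run with $\ell_B(C)>\eps\log N$ has at least $J$ sites in $B$ or an exceptional first stage. The expected number of such runs is at most $Q_B/J^2+2N^{-2}$.
\end{proof}

The last two propositions concern the cubes of sec.~\ref{sec:ex}.

\begin{prop}\label{prop:slide}
Assume \eqref{eq:Q} under $P_B$ and fix $\eps>0$. There are $\eta>0$ and weighted runs tests of size at most $\alpha$ with the following property. Every translate $B$ contains a cube $B'$ with $|B\setminus B'|\le N^{-\eta}|B|$ and, uniformly in $B$,
\begin{equation}
P_B(\mathrm{reject})\ge\alpha+(1-\alpha)P_B\big(\tfrac12\kappa A^2M_{B'}>(1+\eps)L\big)-o(1).
\end{equation}
\end{prop}

\begin{proof}
Choose $\eta$ with $0<2d\eta<\min\{\gamma,\eps(1-\gamma)/2\}$ and put $h=\lceil RN^{-2\eta}\rceil$. Consider the cubes $B'$ of side $R-h$ whose first corner has all coordinates in $\{0,h,2h,\dots\}$. There are at most $e^LN^{2d\eta+o(1)}$ of them. Every $B$ contains one, and $|B\setminus B'|\le dhR^{d-1}\le N^{-\eta}|B|$ for large $N$.

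Use the likelihood ratio runs test for these cubes, with cutoff $(1+\eps/2)L$. By monotonicity, \eqref{eq:Q} holds for $B'$ under both $P_{B'}$ and $P_B$. The second part of Proposition~\ref{prop:unif} and \eqref{eq:size} give $\mu\to0$. By \eqref{eq:unif}, up to probability $o(1)$, the test rejects whenever $\frac12\kappa A^2M_{B'}>(1+\eps)L$. Use up the remaining size as in the proof of Theorem~\ref{thm:planar}(b).
\end{proof}

\begin{prop}\label{prop:crit}
On the triangular lattice let $t=0$ and $0\le A\le R^{-91/96+o(1)}$.

(a) Uniformly in $u\in B$, $\ \sum_{v\in B}P_B(u\leftrightarrow v)\le R^{43/24+o(1)}$.

(b) Adding $A$ to the observations in $B$, drawn under $P_0$, increases $M_B$ by at most $R^{173/96+o(1)}$ in expectation.

(c) $\overline M_B=R^{91/48+o(1)}$.
\end{prop}

\begin{proof}
We have $\xi(\Phi(A))\ge R^{91/72-o(1)}$. So the arm estimates of Fact~\ref{fact:tri} hold up to distance $3R$ for all success probabilities between $1/2$ and $\Phi(A)$.

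(a) If $u\leftrightarrow v$, then both sites have arms to distance $\lfloor|u-v|/3\rfloor$, in disjoint boxes. Hence $P_B(u\leftrightarrow v)\le(1+|u-v|)^{-5/24}R^{o(1)}$. Sum over $v$.

(b) Let the success probability $q$ on $B$ grow from $1/2$ to $\Phi(A)\le1/2+A$. The derivative of $EM_B$ in $q$ is the sum over $v\in B$ of the expected increase of $M_B$ when $v$ is changed from a failure to a success.

This change merges at most three runs. It increases $M_B$ by at most $1+2S$, where $S\le R^2$ is the second largest of their numbers of sites in $B$, and $S=0$ if there are fewer than two runs. If $S>(2r+1)^2$, then two distinct runs adjacent to $v$ reach distance $r$, which produces four alternating arms. Thus $P(S\ge s)\le s^{-5/8}R^{o(1)}$ for $1\le s\le R^2$, and $ES\le R^{3/4+o(1)}$. The total expected increase is at most $AR^{11/4+o(1)}\le R^{173/96+o(1)}$.

(c) By (a), $E_0M_B^2\le R^{91/24+o(1)}$, which gives the upper bound. If a circuit of successes surrounds $B$ in the concentric box of side $3R$, then all sites of $B$ with an arm to distance $3R$ lie in one run. Harris's inequality and Fact~\ref{fact:tri} give $E_0M_B\ge R^{2-5/48-o(1)}$. By \eqref{eq:tight}, $E_0M_B\le2\Delta\overline M_B$.
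\end{proof}

\end{document}
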